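\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\title{ARMA dynamics with prescribed marginals: a Schoenberg theorem and the role of the median for double bounded data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which marginal distributions leave the coefficients of an ARMA model unrestricted when the recursion describes the conditional mean. A distribution with finite variance is a stationary marginal for every causal and invertible model if and only if it is a Gaussian scale mixture. The condition is already necessary for autoregressions of unrestricted order whose autocorrelations are positive and arbitrarily small. For double bounded data we find the sharp order of the obstruction: under the least favorable model of order $d$, the largest variance of a stationary series in $[-1,1]$ lies between $1/d$ and $20/d$. The conditional median, on which Kumaraswamy ARMA models are based, is much less restrictive. When the conditional distribution is left free, every causal and invertible recursion of order $d$ is the conditional median of an ergodic series in $(-1,1)$ with variance at least $c/\log(d+1)$, for an absolute constant $c>0$.

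\medskip
\noindent\emph{Keywords:} ARMA, Conditional median, Double bounded data, Gaussian scale mixture, Prescribed marginal
\end{abstract}

\section{Introduction}

The Kumaraswamy family \citep{Kum80}, with distribution functions $1-(1-y^\varphi)^\delta$ on $(0,1)$, is a standard description of bounded hydrological variables. Since such variables are serially dependent, one would like to combine the distribution that fits the data with the full range of ARMA dynamics. \citet{BBP17} proposed the KARMA model for this purpose. Following \citet{BRS03} and \citet{RC09}, they imposed the distribution conditionally on the past, and they let an ARMA recursion drive the conditional median through a link function. The marginal distribution is then no longer Kumaraswamy (Proposition~\ref{p:karma}). This leaves two questions. Could the marginal and the linear dynamics both have been kept? And is anything gained by modeling the median, apart from its convenient formula?

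Processes with a prescribed marginal and a linear conditional mean have a long history. First order models exist for gamma, beta and many other distributions; see \citet{GL80}, \citet{McK85}, \citet{GHTT00} and \citet{PCW02}. Mixture constructions \citep{JL83,ZKS21} allow any marginal and any order, but their autoregressive coefficients satisfy $\sum|\phi_j|\le1$. Student's $t$ marginals, on the other hand, are available for every causal autoregression \citep{Spa94,MPS18}. We are not aware of an earlier result that says for which marginals some restriction on the coefficients is unavoidable.

The closest results in the converse direction have different hypotheses. \citet{Mal67} showed that linear processes with many comparable coefficients are nearly Gaussian, for independent innovations. \citet{DF84} showed that, under mild conditions, most projections of a given high dimensional distribution are nearly Gaussian. \citet{Har82} derived spherical structure from the linearity of \emph{all} regressions within a process. In our problem only the regression on the past is linear, and the innovations may be any martingale differences, chosen after the filter so as to avoid Gaussianity.

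We show that no such choice succeeds for all filters. Among distributions with finite variance, those compatible with every causal and invertible ARMA conditional mean are exactly the Gaussian scale mixtures. This is a time series counterpart of the theorem of \citet{Sch38}, which identifies the same class as the marginals of spherical distributions in all dimensions. For bounded series we then show that, in the worst case, the attainable variance is of exact order $1/d$ in the order $d$ of the model. For the conditional median, with no restriction on the conditional family, it is at least of order $1/\log d$.

Section~\ref{s:model} fixes the terminology. Section~\ref{s:mean} contains the characterization, and Section~\ref{s:bounded} compares the mean and the median for bounded series. Kumaraswamy and beta marginals are discussed in Section~\ref{s:appl}, and Section~\ref{s:concl} concludes. The lemmas and proofs are collected in the Appendix.

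\section{The models under study}\label{s:model}

Let $\phi(z)=1-\sum_{j=1}^p\phi_jz^j$ and $\theta(z)=1+\sum_{j=1}^q\theta_jz^j$ be real polynomials without zeros in $|z|\le1$. By a \emph{model} we always mean such a causal and invertible pair, identified with $\psi(z)=\theta(z)/\phi(z)=\sum_{j\ge0}\psi_jz^j$. It is an \emph{autoregression} if $q=0$. Its order and its autocorrelations are
\[
d=\max(p,q+1),\qquad \varrho_\psi(h)=\frac{\gamma_\psi(h)}{\gamma_\psi(0)},\qquad\text{where}\quad \gamma_\psi(h)=\sum_{j\ge0}\psi_j\psi_{j+|h|}.
\]

Let $\{X_t\}_{t\in\Z}$ be strictly stationary with finite variance, and let $\F_t=\sigma\{X_t,X_{t-1},\dots\}$. For $\alpha\in\R$, consider the stationary solution of
\begin{equation}\label{e:rec}
\eta_t=\alpha+\sum_{j=1}^p\phi_jX_{t-j}+\sum_{j=1}^q\theta_jr_{t-j},\qquad r_t=X_t-\eta_t .
\end{equation}
Equivalently, with $\mu=\alpha/\phi(1)$,
\begin{equation}\label{e:ma}
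X_t=\mu+\sum_{j\ge0}\psi_jr_{t-j},
\end{equation}
and $\{r_t\}$ generates the same filtration as $\{X_t\}$. We call $\{X_t\}$ a \emph{mean solution} of the model if $\eta_t=\E(X_t\mid\F_{t-1})$ for some $\alpha$. We call it a \emph{median solution} if, for some $\alpha$, $\eta_t$ is the unique conditional median of $X_t$ given $\F_{t-1}$. Nothing else is assumed about the conditional distribution. In particular, the mean solutions are the processes \eqref{e:ma} driven by stationary, square integrable martingale differences.

A distribution $F$ \emph{carries} a model if it is the marginal of a mean solution. It is a \emph{Gaussian scale mixture} if it is the law of $\mu+SZ$, where $\mu$ is a constant, $Z$ is standard normal and $S\ge0$ is independent of $Z$.

The KARMA model without covariates is \eqref{e:rec} with $X_t=g(Y_t)$, for a continuous, strictly monotone link $g$ from $(0,1)$ onto $\R$, together with
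\[
\Pr(Y_t>y\mid\F_{t-1})=(1-y^\varphi)^{\delta_t},\qquad \delta_t=\frac{\log(0.5)}{\log\{1-g^{-1}(\eta_t)^\varphi\}}.
\]
It does not preserve the Kumaraswamy family. In the next statement, missing coefficients are read as zero.

\begin{prop}\label{p:karma}
If $\phi_j+\theta_j\ne0$ for some $j$, then no stationary KARMA process without covariates has a Kumaraswamy marginal on $(0,1)$.
\end{prop}

\section{Marginals compatible with a linear conditional mean}\label{s:mean}

We write $W_2(X,X')$ for the quadratic Wasserstein distance between two laws, that is, the infimum of $\{\E(X-X')^2\}^{1/2}$ over all couplings. We call $\varrho_*$ a \emph{regular autocorrelation} if $\varrho_*(h)=\int_{-\pi}^{\pi}\cos(h\omega)f(\omega)\,d\omega$ for a bounded probability density $f$. The autocorrelation of every model is regular.

The first theorem produces, arbitrarily near any regular autocorrelation, a single filter whose output is nearly a Gaussian scale mixture for all innovations at once.

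\begin{thm}\label{t:clt}
Let $\varrho_*$ be a regular autocorrelation and let $\eps>0$. There is an autoregression $\psi$ with $\sup_h|\varrho_\psi(h)-\varrho_*(h)|<\eps$ such that every mean solution, with mean $\mu$ and variance $\sigma^2$, satisfies
\[
W_2(X_0,\ \mu+SZ)\le\eps\sigma
\]
for some Gaussian scale mixture $\mu+SZ$. If $\varrho_*(h)\ge0$ for all $h$, one can take $\varrho_\psi(h)>0$ for all $h$.
\end{thm}

No mixing, ergodicity or Lindeberg condition is imposed. The filter is a sum of many slowly damped oscillations. Their amplitudes are martingale transforms of the same innovations and have the same quadratic variation, so the innovations cannot concentrate the energy on a few of them. The phases equidistribute before the amplitudes have time to change, and a central limit theorem applies conditionally on the amplitudes.

\begin{thm}\label{t:char}
For a distribution $F$ with finite variance, the following are equivalent.
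\begin{enumerate}
\item[(i)] $F$ carries every model.
\item[(ii)] For some regular $\varrho_*$ and some $\eps>0$, $F$ carries every autoregression, of any order, with $\sup_h|\varrho_\psi(h)-\varrho_*(h)|<\eps$.
\item[(iii)] For some $\eps>0$, $F$ carries every autoregression, of any order, with $0<\varrho_\psi(h)<\eps$ for all $h\ge1$.
\item[(iv)] $F$ is a Gaussian scale mixture.
\end{enumerate}
If these hold and $F$ has no atom, the solutions in (i) can be chosen ergodic.
\end{thm}

The implication (iv)$\Rightarrow$(i) is the easy one, and its ergodic version extends the Student's $t$ construction of \citet{Spa94} and \citet{MPS18}. The new part is that there are no other examples.

The obstruction cannot be seen in the autocorrelations alone. Let $\zeta$ be uniform on the unit sphere of $\R^3$, and let $\omega$ be independent of $\zeta$ with density $f$. Then $\zeta_1\cos(\omega t)+\zeta_2\sin(\omega t)$ is stationary, with uniform marginal and autocorrelation $\varrho_*$. Yet the uniform distribution fails (i)--(iii).

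\section{Double bounded series}\label{s:bounded}

We now prescribe only the range of the series, rescaled to $[-1,1]$, and ask how much of that range the series can use.

\subsection{Conditional mean}

Let $v(\psi)$ be the supremum of the variances of the mean solutions of $\psi$ with values in $[-1,1]$.

\begin{thm}\label{t:mean}
Let $d\ge1$. Every model of order at most $d$ satisfies $v(\psi)\ge1/d$. Some model of order at most $d$, with all autocorrelations positive, satisfies $v(\psi)\le20/d$.
\end{thm}

\subsection{Conditional median}

\begin{thm}\label{t:median}
There is an absolute constant $c>0$ such that every model of order $d$ has an ergodic median solution with values in $(-1,1)$, absolutely continuous conditional distributions, and variance at least $c/\log(d+1)$.
\end{thm}

Thus a small variance $\sigma^2$ can be guaranteed for a conditional mean up to orders comparable with $1/\sigma^2$ and no further. For a conditional median it can be guaranteed up to order $\exp(c/\sigma^2)-1$ at least.

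The reason is that an innovation with median zero can push in a chosen direction half of the time and do almost nothing otherwise. The proof uses this to excite the filter at a single frequency, in bursts whose length is adapted to $\psi$. Each burst has an independent random sign and is interrupted if the forecasts come too near the boundary.

Two recent papers are related. \citet{SW26} study a median-martingale that is ergodic on the unit interval, whereas a stationary martingale is constant. \citet{SV26} keep a symmetric random walk inside a cube, with a dimension-free bound, by discarding a small fraction of its steps. Their result controls the number of steps retained, while Theorem~\ref{t:median} requires a lower bound on the variance of the filtered series.

\section{Application to Kumaraswamy and beta marginals}\label{s:appl}

A nondegenerate Gaussian scale mixture is symmetric and unbounded in both directions. By Theorem~\ref{t:char}, no Kumaraswamy, beta, gamma or Poisson distribution carries all autoregressions with weak positive correlations. Restrictions on the coefficients are therefore unavoidable for these marginals, however the process is constructed.

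Theorem~\ref{t:mean} bounds the order at which the restrictions appear. A distribution on $[a,b]$ with variance $\sigma^2>0$ fails to carry some positively correlated model of order at most $d$ as soon as
\[
d>5(b-a)^2/\sigma^2 .
\]
This is sharp up to the constant. The beta distribution with both parameters equal to $\nu$, rescaled to $[-1,1]$, has variance $1/(2\nu+1)$, so it fails once $d>20(2\nu+1)$. For $d<2\nu+1$ it is a marginal of the spherical density proportional to $(1-|x|^2)^{\nu-(d+1)/2}$ on the unit ball of $\R^d$. For $d=2\nu+1$ it is a marginal of the uniform law on the sphere. By Lemma~1 in Appendix~\ref{a:l1}, it carries every model of order $d\le2\nu+1$.

The theorem also describes what a link function can achieve when the errors are martingale differences on the link scale, as in \citet{ZXC15}. Let $Y$ have a Kumaraswamy distribution function $F$, and let $g$ be continuous and strictly increasing with $\E g(Y)^2<\infty$. Then the law of $g(Y)$ carries every model if and only if $g=G^{-1}\circ F$, where $G$ is the distribution function of an atomless Gaussian scale mixture.

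\section{Conclusions}\label{s:concl}

Among marginals with finite variance, only the Gaussian scale mixtures can be combined with every causal and invertible ARMA conditional mean. On a bounded interval, the least favorable such mean of order $d$ reduces the attainable variance by a factor of exact order $d$. A conditional median reduces it by at most a logarithmic factor. This gives a structural reason for the median parameterization of \citet{BBP17}.

Theorem~\ref{t:median} is an existence result. It does not prescribe the marginal, its conditional distributions are not Kumaraswamy, and a median solution need not have autocorrelation $\varrho_\psi$. We have not determined whether the logarithm can be removed, nor which marginals are compatible with every conditional median.

\appendix
\section*{Appendix}

We first prove three lemmas and then the results stated above. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $|\cdot|_m$ is the $\ell^m$ norm. We set $\psi_j=0$ for $j<0$. Multiplying $\psi$ by a positive constant only rescales $r_t$ in \eqref{e:ma}, so we drop the normalization $\psi_0=1$ when convenient.

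\section{Lemma 1}\label{a:l1}

\emph{For a model of order at most $d$ there are a $d\times d$ matrix $\Phi$ with spectral radius less than one and nonzero vectors $u,w\in\R^d$ such that}
\begin{equation}\label{e:ss}
\psi_j=w^\top\Phi^ju,\qquad \Phi\Phi^\top+uu^\top=I .
\end{equation}
\emph{The model is carried by every translate of a one-dimensional marginal of a spherical (orthogonally invariant) law on $\R^d$ with finite second moments.}

\begin{proof}
Let $\phi(B)x_t$ be white noise with unit variance, where $B$ is the backshift. The vector $(x_t,\dots,x_{t-d+1})^\top$ satisfies a stable first order recursion, its covariance matrix is positive definite, and $\theta(B)x_t$ is a linear function of it. Changing basis so that the covariance matrix is $I$ gives \eqref{e:ss}.

Put $e=u/|u|_2$ and $\beta=(1-|u|_2^2)^{1/2}$. By polar decomposition, $\Phi=\{I-(1-\beta)ee^\top\}O$ with $O$ orthogonal. Let $R_t$ be independent matrices, equal to $I$ with probability $(1+\beta)/2$ and to the reflection $I-2ee^\top$ otherwise. Every spherical law is stationary for the chain $\zeta_t=R_tO\zeta_{t-1}$. We have $\E R_tO=\Phi$, and the range of $R_tO-\Phi$ lies in $\R u$. Hence $\zeta_t=\Phi\zeta_{t-1}+ur_t$ for stationary, square integrable martingale differences $r_t$. It follows that $w^\top\zeta_t=\sum_j\psi_jr_{t-j}$, so $\mu+w^\top\zeta_t/|w|_2$ is a mean solution with the required marginal.
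\end{proof}

\section{Lemma 2}\label{a:l2}

Let $0<\rho<1$ and $0<\kappa\le2$. Let the $2k+1$ points $0,\pm\omega_1,\dots,\pm\omega_k$ be at mutual distance at least $\Delta>0$ modulo $2\pi$. Put $N=1/(1-\rho^2)$ and
\begin{equation}\label{e:test}
\psi_j=c_0\rho^{j/2}+\rho^j\sum_{l=1}^k\cos(j\omega_l),\quad j\ge0,\qquad c_0=\Big(\frac{\kappa k}{2+2\rho}\Big)^{1/2}.
\end{equation}
For a process \eqref{e:ma}, define $s^2=kN\,\E r_0^2/2$ and
\[
A_0=c_0\sum_{j\ge0}\rho^{j/2}r_{-j},\qquad A_l=\sum_{j\ge0}\rho^je^{ij\omega_l}r_{-j},\qquad G(h)=\re\sum_{l=1}^kA_le^{ih\omega_l}.
\]
Write $A=(A_1,\dots,A_k)$.

\medskip
\emph{The sequence \eqref{e:test} is a model of order $2k+1$, and its polynomial $\theta$ has no zero in $|z|\le\rho^{-1/2}$. For $h\ge0$,}
\begin{equation}\label{e:acf}
\Big|\frac{2\gamma_\psi(h)}{kN}-\kappa\rho^{h/2}-\frac{\rho^h}{k}\sum_{l=1}^k\cos(h\omega_l)\Big|\le\frac{Ck}{N\Delta}\,\rho^{h/2}.
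\end{equation}
\emph{Every mean solution satisfies}
\begin{gather}
\E(X_h\mid\F_0)=\mu+\rho^{h/2}A_0+\rho^hG(h),\qquad h\ge0,\label{e:fc}\\
\E A_0^2=\kappa s^2,\qquad \E|A|_2^2=2s^2,\qquad \E|A|_4^2\le3k^{-1/2}\,\E|A|_2^2.\label{e:flat}
\end{gather}

\begin{proof}
We have $\psi(z)=\sum_\lambda c_\lambda/(1-\lambda z)$, where $\lambda$ runs over $\rho^{1/2}$, with $c_\lambda=c_0$, and over the points $\rho e^{\pm i\omega_l}$, with $c_\lambda=1/2$. Thus $p=2k+1$ and $q\le2k$. Each term has positive real part on $|z|\le\rho^{-1/2}$, except at the simple pole $z=\rho^{-1/2}$. Hence $\theta=\phi\psi$ has no zero in this disc.

Next,
\[
\gamma_\psi(h)=\sum_{\lambda,\lambda'}\frac{c_\lambda c_{\lambda'}\lambda^h}{1-\lambda\lambda'}.
\]
The terms with $\lambda'=\bar\lambda$ give the main terms in \eqref{e:acf}. In all other terms $|1-\lambda\lambda'|\ge\Delta/\pi$. Since $\sum c_\lambda\le2k$ and $|\lambda|\le\rho^{1/2}$, \eqref{e:acf} follows.

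Identity \eqref{e:fc} and the two equalities in \eqref{e:flat} hold because the $r_t$ are martingale differences. The inequality is the 2-smoothness of $\ell^4$ \citep[see][]{Pin94}, whose proof we recall. For $x,y\in\mathbb{C}^k$ and real $t$, let $Q(t)=|x+ty|_4^4$. By the Cauchy--Schwarz inequality, $Q''\le12Q^{1/2}|y|_4^2$, and so $(Q^{1/2})''\le6|y|_4^2$. Therefore
\[
|x+y|_4^2\le|x|_4^2+L_x(y)+3|y|_4^2,
\]
where $L_x$, the derivative of $|\cdot|_4^2$ at $x$, is real linear. Apply this to successive partial sums of the martingale defining $A$, truncated in the past. The linear terms have mean zero. Removing the truncation gives $\E|A|_4^2\le3\sum_j\rho^{2j}k^{1/2}\E r_0^2=3k^{-1/2}\E|A|_2^2$.
\end{proof}

\section{Lemma 3}\label{a:l3}

Let $\psi$ be a model of order $d$. For a finite interval $J\subset\Z$ and $k\ge1$, put
\[
P_\omega(J)=\sum_{j\in J}\psi_je^{-ij\omega},\qquad \mathcal{E}(k,\omega)=\sum_{J:\,|J|=k}|P_\omega(J)|^2 .
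\]
The function $\mathcal{E}(k,\cdot)$ is continuous and periodic, and $\mathcal{E}(k,\omega)\le k|\psi|_1^2$. Hence $k^{-3/2}\mathcal{E}(k,\omega)$ attains a positive maximum at some pair $(n,\omega_0)$. Rescale $\psi$ so that
\begin{equation}\label{e:norm}
\mathcal{E}(n,\omega_0)=n,\qquad\text{and hence}\qquad \mathcal{E}(k,\omega)\le k(k/n)^{1/2}\quad\text{for all }k,\omega .
\end{equation}

\emph{With this normalization $|\psi|_2^2\le n^{-1/2}$. For every $\omega$ and every family of disjoint intervals $J_1,J_2,\dots$ of length at most $k$,}
\begin{equation}\label{e:osc}
\sum_l|P_\omega(J_l)|^2\le C(k/n)^{1/2}.
\end{equation}
\emph{Furthermore, for $m\ge1$,}
\begin{equation}\label{e:tail}
\sum_{j\ge m}\psi_j^2\le Cd\,(mn)^{-1/2}.
\end{equation}

\begin{proof}
The first claim is \eqref{e:norm} with $k=1$. For \eqref{e:osc} we use the dyadic decomposition of Rademacher and Menshov. Let $2^{m_0}\le k<2^{m_0+1}$, and let $x$ be uniform on $\{1,\dots,2^{m_0}\}$. For $0\le m\le m_0$, let $\mathcal{D}_m$ be the partition of $\Z$ into the intervals $x+(j2^m,(j+1)2^m]$, $j\in\Z$. Each $J_l$ is a disjoint union of such intervals, at most two from each $\mathcal{D}_m$. By Minkowski's inequality,
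\[
\Big(\sum_l|P_\omega(J_l)|^2\Big)^{1/2}\le\sum_{m=0}^{m_0}\Big(2\sum_{J\in\mathcal{D}_m}|P_\omega(J)|^2\Big)^{1/2}.
\]
The sum over $\mathcal{D}_m$ has expectation $2^{-m}\mathcal{E}(2^m,\omega)\le(2^m/n)^{1/2}$. Taking expectations and summing the geometric series proves \eqref{e:osc}.

In particular $|P_\omega([0,t])|\le C\{(t+1)/n\}^{1/4}$. With $\rho=e^{-1/m}$, summation by parts gives
\[
|\psi(\rho e^{-i\omega})|=(1-\rho)\Big|\sum_{t\ge0}\rho^tP_\omega([0,t])\Big|\le C(m/n)^{1/4}.
\]
By the maximum principle this bound holds on $|z|\le\rho$. If $\psi$ is not constant, it takes each value at most $d$ times. The area formula therefore yields
\[
\pi\sum_jj\psi_j^2\rho^{2j}=\iint_{|z|<\rho}|\psi'|^2\le Cd\,(m/n)^{1/2},
\]
which is trivially true for constant $\psi$ as well. Thus $\sum_{m\le j<2m}\psi_j^2\le Cd(mn)^{-1/2}$. Summing over $m,2m,4m,\dots$ gives \eqref{e:tail}.
\end{proof}

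\section{Proof of Proposition~\ref{p:karma}}

Suppose that the marginal is Kumaraswamy with parameters $\varphi'$ and $\delta'$. Putting $z=1-y^\varphi$ in $\Pr(Y_t>y)$ gives
\[
\E z^{\delta_t}=\{1-(1-z)^{\varphi'/\varphi}\}^{\delta'}=\sum_{j\ge0}c_jz^{\delta'+j},
\]
where the series converges absolutely for small $z>0$. By uniqueness of Laplace transforms, $\delta_t$ has a discrete law, and hence so does $\eta_t$.

Now let $j$ be the least index with $\phi_j+\theta_j\ne0$, and write
\[
\eta_t=\alpha+\sum_{l\ge j}(\phi_l+\theta_l)X_{t-l}-\sum_{l\ge1}\theta_l\eta_{t-l}.
\]
The variables $\eta_s$ with $s\le t-j$ are $\F_{t-j-1}$-measurable, and by induction so are those with $t-j<s<t$. Hence $\eta_t-(\phi_j+\theta_j)X_{t-j}$ is $\F_{t-j-1}$-measurable. The law of $X_{t-j}$ given $\F_{t-j-1}$ has no atoms, so the law of $\eta_t$ has none. This is a contradiction.\qed

\section{Proof of Theorem~\ref{t:clt}}

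Fix $\kappa\in(0,1)$ with $\max(2\kappa,\sqrt\kappa)<\eps$. We use the models \eqref{e:test} with $k\to\infty$ and $N=e^{\sqrt k}$, and we put $T=\lceil\sqrt N\rceil$. All terms $o(1)$ are uniform in the lag and in the solution.

\medskip
\noindent\emph{Step 1: the frequencies.} For large $k$ there are $\omega_1,\dots,\omega_k$ such that
\begin{align}
\Big|\frac1k\sum_l\cos(h\omega_l)-\varrho_*(h)\Big|&\le k^{-1/8}&&\text{for }0\le h\le N^2,\label{e:f1}\\
\operatorname{dist}\Big(\sum_ln_l\omega_l,\,2\pi\Z\Big)&\ge N^{-1/4}&&\text{for }n\in\Z^k,\ 0<|n|_1\le k^{1/4}.\label{e:f2}
\end{align}
To see this, draw them independently from the density $f$. By Hoeffding's inequality, \eqref{e:f1} fails with probability at most $2N^2\exp(-k^{3/4}/2)\to0$. For each $n$, conditioning on all frequencies but one shows that \eqref{e:f2} fails with probability at most $2N^{-1/4}\sup f$. There are at most $(2k+1)^{k^{1/4}}=N^{o(1)}$ such vectors. Fix frequencies satisfying both conditions. In Lemma~2 we may then take $\Delta=N^{-1/4}$.

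\medskip
\noindent\emph{Step 2: the autocorrelations.} We claim that
\begin{equation}\label{e:acf2}
\frac{2\gamma_\psi(h)}{kN}=\rho^h\varrho_*(h)+\{\kappa+o(1)\}\rho^{h/2},\qquad h\ge0 .
\end{equation}
For $h\le N^2$ this follows from \eqref{e:acf} and \eqref{e:f1}. For $h>N^2$ it follows from \eqref{e:acf} and $\rho^h\le e^{-N/4}\rho^{h/2}$.

Taking $h=0$ gives $\sigma^2=\{1+\kappa+o(1)\}s^2$. Since $\rho\to1$, and $\varrho_*(h)\to0$ as $h\to\infty$, we also obtain $\sup_h|\varrho_\psi(h)-\varrho_*(h)|\le2\kappa+o(1)$. If $\varrho_*\ge0$ and $k$ is large, then $\inf_{h\ge0}\rho^{-h/2}\gamma_\psi(h)>0$.

\medskip
\noindent\emph{Step 3: the marginal.} We use the classical fact that oscillations with unrelated frequencies behave like independent variables \citep{Kac59}. Let $H$ be uniform on $\{1,\dots,T\}$ and independent of the process. For $a\in\mathbb{C}^k$ put $\xi_a=\re\sum_la_le^{iH\omega_l}$. Let $\xi_a'=\re\sum_la_le^{iU_l}$, where the $U_l$ are independent uniform phases.

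Suppose that $|a|_2=1$, and fix an integer $m\ge1$. Expanding the $m$th powers, the terms with $n=0$ agree, and by \eqref{e:f2} every other exponential $\exp(iH\sum n_l\omega_l)$ has expectation of modulus at most $\pi N^{1/4}/T$. Hence
\[
\big|\E\xi_a^m-\E(\xi_a')^m\big|\le|a|_1^m\,\pi N^{-1/4}\le\pi k^{m/2}N^{-1/4}\to0 .
\]
The variable $\xi'_a$ has mean zero and variance $1/2$, and its moments are bounded uniformly in $a$ and $k$ by Hoeffding's inequality. If also $|a|_4\le k^{-1/8}$, then $\xi_a'$ tends in law to $Z/\sqrt2$ by Lyapunov's theorem. In that case all moments of $\xi_a$ tend to those of $Z/\sqrt2$, and so $W_2(\xi_a,Z/\sqrt2)\to0$. This holds along every sequence of such vectors $a$, hence uniformly over them.

For arbitrary $a$ and large $k$, the case $m=2$ gives $W_2(\xi_a,|a|_2Z/\sqrt2)\le2|a|_2$. Using this bound when $|a|_4>k^{-1/8}|a|_2$, we obtain
\[
W_2\big(\xi_a,\ |a|_2Z/\sqrt2\big)\le o(1)|a|_2+2k^{1/8}|a|_4\qquad\text{for all }a\in\mathbb{C}^k .
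\]
Apply this conditionally on $A=a$, and set $S=|A|_2/\sqrt2$. The convexity of $W_2^2$ under mixtures and \eqref{e:flat} give
\[
W_2\big(G(H),SZ\big)\le\{o(1)+2\sqrt3\,k^{-1/8}\}\sqrt2\,s=o(1)s .
\]

By \eqref{e:fc}, for $1\le h\le T$,
\[
X_h-\mu-G(h)=\sum_{j=0}^{h-1}\psi_jr_{h-j}+\rho^{h/2}A_0-(1-\rho^h)G(h).
\]
We have $|\psi_j|\le2k$, $1-\rho^h\le T/N$ and $|G(h)|\le\sqrt k\,|A|_2$. The $L^2$ norm of the right-hand side is therefore at most
\[
\Big\{\sqrt{8kT/N}+\sqrt\kappa+\sqrt{2k}\,T/N\Big\}s=\{\sqrt\kappa+o(1)\}s .
\]
Since $X_H$ has the law of $X_0$, it follows that $W_2(X_0,\mu+SZ)\le\{\sqrt\kappa+o(1)\}\sigma$. For a fixed large $k$, the ARMA model $\psi$ thus has all the required properties, with some $\eps'<\eps$ in place of $\eps$.

\medskip
\noindent\emph{Step 4: passing to an autoregression.} By Lemma~2, the Taylor polynomials $Q_m$ of $1/\theta$ converge uniformly on a closed disc of radius greater than $\rho^{-1/2}$. For large $m$, the function $\psi^{(m)}=1/(\phi Q_m)$ is an autoregression. Moreover $\psi^{(m)}=u^{(m)}\psi$, where $u^{(m)}=1/(\theta Q_m)\to1$ uniformly on that disc. By Cauchy's estimates, the Taylor coefficients of $u^{(m)}-1$ tend to zero in $\ell^1$ with weights $\rho^{-j/2}$. Since $\rho^{-|h|/2}\gamma_\psi(h)$ is bounded, as $m\to\infty$ we get
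\[
\gamma_{\psi^{(m)}}(h)=\sum_{j,j'}u_j^{(m)}u_{j'}^{(m)}\gamma_\psi(h+j-j')=\gamma_\psi(h)+o(1)\rho^{|h|/2}.
\]
The assertions about the autocorrelations therefore hold for $\psi^{(m)}$ when $m$ is large.

Finally, $|\psi^{(m)}-\psi|_2\to0$. Given a mean solution of $\psi^{(m)}$ with variance $\sigma^2$, the same $\mu$ and the same innovations define a mean solution of $\psi$ at $L^2$ distance $o(1)\sigma$ from it. Step~3 and the triangle inequality finish the proof.\qed

\section{Proof of Theorem~\ref{t:char}}

Clearly (i) implies (ii) and (iii). Assume (ii) or (iii), and in the second case take $f$ uniform, so that $\varrho_*(h)=0$ for $h\ge1$. Applying Theorem~\ref{t:clt} with tolerances tending to zero shows that $F$ is a $W_2$ limit of laws of $\mu+S_mZ$. The $S_m$ are bounded in $L^2$, so a subsequence converges in law, which proves (iv). Since $S$ times an independent standard normal vector is spherical in every dimension, Lemma~1 shows that (iv) implies (i).

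If $F$ has no atom, then $S>0$ almost surely. Let $(\zeta,r)\in\R^d\times\R$ be $S$ times an independent standard normal vector. Given $\zeta_{t-1}$, draw $r_t$ from the law of $r$ given $\zeta=\zeta_{t-1}$, and set $\zeta_t=\Phi\zeta_{t-1}+ur_t$. This conditional law is symmetric. By \eqref{e:ss}, the matrix $(\Phi,u)$ has orthonormal rows, so the law of $\zeta$ is stationary. Thus $\mu+w^\top\zeta_t/|w|_2$ is a mean solution with marginal $F$.

The vector $(\zeta_0,r_1,\dots,r_d)$ has an almost everywhere positive density. Also $\sum_{j\ge0}\Phi^juu^\top(\Phi^j)^\top=I$, so $u,\Phi u,\dots,\Phi^{d-1}u$ form a basis by the Cayley--Hamilton theorem. Hence $(\zeta_0,\zeta_d)$ has an almost everywhere positive density. The chain therefore has no nontrivial invariant set and is ergodic.\qed

\section{Proof of Theorem~\ref{t:mean}}

A coordinate of a uniform point on the unit sphere of $\R^d$ lies in $[-1,1]$ and has variance $1/d$. The lower bound follows from Lemma~1.

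For $d\le20$ the upper bound holds for any AR(1) model with positive coefficient, because $v(\psi)\le1$. Let $d>20$ and $k=\lfloor(d-1)/2\rfloor$. In \eqref{e:test}, fix $\kappa\in(1,2]$, fix frequencies such that $\omega_1,\dots,\omega_k,2\pi$ are rationally independent, and let $\rho\to1$. By \eqref{e:acf}, all autocorrelations are eventually positive, and $\sigma^2=\{1+\kappa+o(1)\}s^2$.

Fix $\eps\in(0,1)$. By Kronecker's theorem there is a $T$, depending only on $\eps$ and the frequencies, such that for every value of $A$
\[
\max_{1\le h\le T}G(h)-\min_{1\le h\le T}G(h)\ge2(1-\eps)|A|_1 .
\]
For a solution with values in $[-1,1]$, the forecasts \eqref{e:fc} lie in $[-1,1]$. For $h\le T$ they differ from $\mu+A_0+G(h)$ by at most $(T/N)(|A_0|+|A|_1)$. Consequently
\[
(1-\eps)|A|_1\le1+(T/N)(|A_0|+|A|_1)\qquad\text{almost surely.}
\]
Eventually $s\le\sigma\le1$, so \eqref{e:flat} gives $\E|A|_1^2\le(1-\eps)^{-2}+o(1)$, uniformly over these solutions.

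By H\"older's inequality, $|A|_2^2\le|A|_1^{2/3}|A|_4^{4/3}$. Applying it once more and using \eqref{e:flat},
\[
\E|A|_2^2\le\big(\E|A|_1^2\big)^{1/3}\big(3k^{-1/2}\E|A|_2^2\big)^{2/3},\qquad\text{that is,}\qquad 2s^2\le\frac9k\,\E|A|_1^2 .
\]
Therefore $v(\psi)\le9(1+\kappa)/\{2k(1-\eps)^2\}+o(1)$. Since $9/k\le18/(d-2)<20/d$, it suffices to take $\kappa$ near $1$, $\eps$ near $0$, and then $\rho$ near $1$.\qed

\section{Proof of Theorem~\ref{t:median}}

Normalize $\psi$ as in Lemma~3 and write $P=P_{\omega_0}$. The level $M\ge1$ will be chosen in Step~3.

\medskip
\noindent\emph{Step 1: the construction.} Divide the positive integers into bursts $I_l=(ln,(l+1)n]$, $l\ge0$. Take mutually independent fair signs $\xi_l$, uniform phases $\Theta_l$, and variables $V_s$ uniform on $(-1,1)$. Writing $V_s^+=\max(V_s,0)$, put
\[
u_s=4V_s^+\cos(\omega_0s+\Theta_l),\qquad y_s(t)=\sum_{ln<s'\le s}\psi_{t-s'}u_{s'},\qquad s\in I_l,\ t\in\Z .
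\]
Note that $\E(4V_s^+)=1$.

We define inputs $\tilde r_s$ burst by burst. Let $m_l(t)=\sum_{1\le s\le ln}\psi_{t-s}\tilde r_s$ be the contribution of the bursts before $I_l$. Let $J_l$ be the set of $s\in I_l$ such that
\[
\sup_{t>ln}|m_l(t)|\le M\qquad\text{and}\qquad \sup_t|y_{s'}(t)|\le M\ \text{ for all } s'\in I_l \text{ with } s'<s .
\]
Set $\tilde r_s=\xi_lu_s$ for $s\in J_l$, and $\tilde r_s=0$ on the rest of $I_l$. The set $J_l$ is a possibly empty initial segment of $I_l$. The event $\{s\in J_l\}$ is determined by the phases, the signs $\xi_0,\dots,\xi_{l-1}$, and the $V_{s'}$ with $s'<s$.

Let $\tilde X_t=\sum_{s\ge1}\psi_{t-s}\tilde r_s$, so that $\tilde X_t=m_{l+1}(t)$ for $t\in I_l$. If $J_l$ is nonempty, then $\sup_{t>ln}|m_{l+1}(t)|\le2M+4$, because $|u_s\psi_j|\le4$. If $J_l$ is empty, then $m_{l+1}=m_l$ and the same bound holds by induction. Hence
\begin{equation}\label{e:bdd}
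|\tilde X_t|\le2M+4\qquad\text{for all }t .
\end{equation}

\noindent\emph{Step 2: most bursts are complete.} We show that, when $M$ exceeds an absolute constant,
\begin{equation}\label{e:fail}
\Pr(J_l\ne I_l)\le Cd^2e^{-cM^2}\qquad\text{for every }l .
\end{equation}
For $h\ge0$ put $\beta_h=\min\{1,d(h+1)^{-1/2}\}$. Let $D_j(k)$ be the maximum of $|P(J)|$ over intervals $J\subset(jn,(j+2)n)$ of length at most $k$. Lemma~3 gives
\begin{equation}\label{e:three}
\sum_{j>(h-1)n}\psi_j^2\le Cn^{-1/2}\beta_h,\qquad \sum_jD_j(k)^2\le C(k/n)^{1/2},\qquad \sum_{j\ge h}D_j(n)^2\le C\beta_h .
\end{equation}
The first bound combines $|\psi|_2^2\le n^{-1/2}$ with \eqref{e:tail}. The second is \eqref{e:osc}, applied to even and odd $j$ separately. The third combines the second with $\sum_{j\ge h}D_j(n)^2\le2n\sum_{j>hn}\psi_j^2$ and \eqref{e:tail}.

Fix $h\ge0$ and let $t,t'\in I_{l+h}$. Writing $4V_s^+=1+(4V_s^+-1)$ splits $m_l(t)$ into a coherent part and a noise part. The coherent part is $\re\{e^{i\omega_0t}\Lambda(t)\}$, where
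\[
\Lambda(t)=\sum_{l'<l}\xi_{l'}e^{i\Theta_{l'}}P(t-J_{l'}).
\]
Given all phases and all $V_s$, this is a sum of martingale differences in $l'$. The interval $t-J_{l'}$ lies in $(jn,(j+2)n)$, with $j=l+h-l'-1\ge h$. Thus
\[
|P(t-J_{l'})|\le D_j(n),\qquad |P(t-J_{l'})-P(t'-J_{l'})|\le2D_j(|t-t'|).
\]
By Azuma's inequality and \eqref{e:three}, the real and imaginary parts of $\Lambda(t)$ are sub-Gaussian with variance factor $C\beta_h$. Those of $\Lambda(t)-\Lambda(t')$ have variance factor
\[
C\min\big\{\beta_h,\ (|t-t'|/n)^{1/2}\big\}\le C\beta_h^{1/2}(|t-t'|/n)^{1/4}.
\]

We apply the tail form of Dudley's inequality \citep[Theorem~8.1.6]{Ver18}. For a process with sub-Gaussian increments in a given metric, it states that with probability at least $1-2e^{-x^2}$ the oscillation is at most $C(\mathcal{I}+x\mathcal{R})$, where $\mathcal{I}$ is the entropy integral and $\mathcal{R}$ the diameter. For the metric $\beta_h^{1/4}(|t-t'|/n)^{1/8}$ on $I_{l+h}$, both are at most $C\beta_h^{1/4}$. Hence
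\begin{equation}\label{e:p1}
\Pr\Big(\max_{t\in I_{l+h}}|\Lambda(t)|>M/2\Big)\le C\exp\big(-cM^2\beta_h^{-1/2}\big).
\end{equation}

Given all phases and all signs, the noise part of $m_l(t)$ is a sum of martingale differences in $s$, bounded by $3|\psi_{t-s}|$. By Azuma's inequality, \eqref{e:three} and a union bound, the probability that its modulus exceeds $M/2$ for some $t\in I_{l+h}$ is at most
\begin{equation}\label{e:p2}
2n\exp\big(-cM^2n^{1/2}/\beta_h\big)\le C\exp\big(-cM^2\beta_h^{-1/2}\big).
\end{equation}

Split $y_s(t)$, $s\in I_l$, in the same way. Its coherent part has modulus at most $C\le M/2$, by \eqref{e:osc}. By the maximal form of Azuma's inequality, \eqref{e:p2} also bounds the probability that the modulus of its noise part exceeds $M/2$ for some $s\in I_l$ and $t\in I_{l+h}$.

Since $\beta_h^{-1/2}=\max\{1,((h+1)/d^2)^{1/4}\}$, summing \eqref{e:p1} and \eqref{e:p2} over $h\ge0$ proves \eqref{e:fail}.

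\medskip
\noindent\emph{Step 3: the variance.} Let $Q_l=\sum_ty_{(l+1)n}(t)^2$ be the energy of an uninterrupted burst. Given $\Theta_l$, the mean of $y_{(l+1)n}(t)$ is $\re\{e^{i(\omega_0t+\Theta_l)}P(t-I_l)\}$. Hence $\E Q_l\ge\mathcal{E}(n,\omega_0)/2=n/2$. By the inequalities of Minkowski and Hoeffding,
\[
(\E Q_l^2)^{1/2}\le\sum_t\big\{\E\,y_{(l+1)n}(t)^4\big\}^{1/2}\le C\sum_t\Big\{|P(t-I_l)|^2+\sum_{s\in I_l}\psi_{t-s}^2\Big\}\le Cn .
\]
Take $M=C_0\sqrt{\log(d+1)}$ with a large absolute constant $C_0$. Then \eqref{e:fail} and the Cauchy--Schwarz inequality give $\E(Q_l\mathbf{1}_{\{J_l=I_l\}})\ge n/4$.

Because of the signs $\xi_l$, the contributions of different bursts to $\tilde X_t$ are orthogonal. Each burst therefore adds at least $n/4$ to $\sum_t\E\tilde X_t^2$. The part of this amount that falls more than $m$ steps after the burst tends to zero as $m\to\infty$, uniformly in $l$, since $\psi_j$ decays geometrically. It follows that
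\begin{equation}\label{e:var}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\tilde X_t^2\ge\frac14 .
\end{equation}

\noindent\emph{Step 4: an ergodic version with a unique median.} For $s\in I_l$, let $e_s$ be the sign of $\xi_l\cos(\omega_0s+\Theta_l)$, and let $a_s=\mathbf{1}_{\{s\in J_l\}}|\cos(\omega_0s+\Theta_l)|$. For $s\le0$ put $(e_s,a_s,V_s)=(1,0,0)$. With $\tau=1/(4|\psi|_1)$, define
\begin{equation}\label{e:r}
r_s=e_s\big(\tau V_s+4a_sV_s^+\big),\qquad X_t=\sum_j\psi_jr_{t-j}.
\end{equation}
Then $|X_t-\tilde X_t|\le1/4$, and the following two properties hold.
\begin{enumerate}
\item[(a)] For $s\ge1$, $V_s$ is uniform and independent of $\mathcal{G}_s=\sigma\{e_{s'},a_{s'},V_{s'-1}:s'\le s\}$.
\item[(b)] $\E(\sum_{s\in J}r_s)^2\le(4+\tau)^2n|J|$ for every interval $J$, by the orthogonality of the bursts.
\end{enumerate}

Shift the sequence $(e_s,a_s,V_s)$ by an independent uniform element of $\{1,\dots,T\}$. As $T\to\infty$, take a subsequential weak limit on the compact space $(\{-1,1\}\times[0,1]\times[-1,1])^{\Z}$. The limit is stationary, and it satisfies (b), and (a) for all $s$. Since $X_0$ is a continuous function on this space, \eqref{e:bdd} and \eqref{e:var} give $|X_0|\le2M+5$ and $\E X_0^2\ge1/16$.

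Invariant events agree, up to null sets, with events of $\mathcal{G}_s$. Hence (a) holds in almost every ergodic component. By (b), the time averages of $r_s$ tend to zero, so $X_0$ has mean zero in almost every component. We may therefore choose a component in which (a) holds, $|X_0|\le2M+5$, and the variance of $X_0$ is at least $1/16$.

By (a) and \eqref{e:r}, the law of $r_s$ given $\mathcal{G}_s$ has a density, puts mass $1/2$ on each side of zero, and has density at least $1/(8+2\tau)$ on $(-\tau,\tau)$. These properties pass to the smaller sigma-field $\F_{s-1}$. Zero is thus the unique conditional median of $r_s$. The process $X_t/(2M+6)$ is an ergodic median solution with values in $(-1,1)$, and its variance is at least $1/\{16(2M+6)^2\}\ge c/\log(d+1)$.\qed

\end{document}
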